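# The Square-Root Law of Trajectory Stitching: What Model Rollouts Gain and Lose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based return-conditioned supervised learning (MBRCSL) stitches trajectories by rolling out a Markovian behavior policy in a learned model and keeping the best rollouts. With exact fits, rollouts have the same mean return as the data, so every improvement comes from a change in the shape of the return distribution. We determine how large this change can be, for any dataset with nonnegative rewards and horizon $H$. A rollout reaches $z\sqrt H$ times the best dataset return with probability at most $64z^3e^{-z^2/2}/\sqrt H$ for $z\ge1$, and this is asymptotically tight up to a polynomial in $z$. Conversely, if every trajectory in the data visits a goal, then a rollout does so with probability at least $(1-o(1))\sqrt{8/(\pi H)}$, and the constant is exact. Simple random walk on a ring attains both bounds. These results extend decoupling inequalities for independent sums to Markov chains, with no mixing or coverage assumption. As an application, we show that a context of $o(\sqrt H)$ steps leaves the worst-case success probability asymptotically unchanged, whereas action chunks of length $c$ improve it by a factor of order $\sqrt c$.

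## 1 Introduction

An offline reinforcement learning (RL) algorithm can outperform its data by joining pieces of different trajectories. Dynamic programming does this through value backups. Return-conditioned supervised learning (RCSL) generally cannot do it (Brandfonbrener et al., 2022). Zhou et al. (2024) proposed a remedy called MBRCSL. It fits a dynamics model and a Markovian behavior policy, samples rollouts from the pair, and runs RCSL on those whose return exceeds the dataset maximum $g_{\max}$.

Stitching occurs here because the behavior policy forgets which trajectory it was following. Forgetting preserves the state-action distribution at every step, and hence the mean return. MBRCSL therefore depends on return being moved from some rollouts to others. Zhou et al. measure this effect empirically through the fraction of rollouts that pass the filter, which they call the *high return rate*. They do not bound it.

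We ask: *how far can the returns of stitched rollouts depart from the returns in the dataset?* Equality of means says little. It would allow a dataset whose returns all equal $1$ to produce rollouts with return $H$ with probability $1/H$, and return $0$ otherwise. With a single state, on the other hand, the rollout's rewards are independent, and known inequalities give Poisson tails and a success probability of at least $1-1/e$.

The answer in general is at scale $\sqrt H$. Suppose each trajectory walks once around a ring of length $H$, in either direction, and is rewarded on one edge. The fitted policy is simple random walk. It finds that edge with probability of order $1/\sqrt H$ and then crosses it about $\sqrt H$ times. We prove that no dataset in any MDP is substantially more extreme.

Our contributions are:

1. We bound the upper tail of the rollout return, with the optimal power of $H$ and the optimal Gaussian exponent. In particular, $N$ rollouts improve on $g_{\max}$ by a factor of at most $O(\sqrt{H\log(HN)})$.
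2. We show that the worst-case ratio between the success probabilities of rollouts and data is $(1+o(1))\sqrt{8/(\pi H)}$. The same ratio governs all nonnegative, nondecreasing, concave utilities of the return.
3. We determine the corresponding ratios for policies with longer contexts and for policies with action chunks.

### 1.1 Related Work

**Stitching by supervised learning.** Brandfonbrener et al. (2022) and Zhou et al. (2024) give examples on which RCSL fails to stitch. Liu et al. (2025) obtain stitching guarantees by changing the conditioning return. None of these works bounds the return distribution of behavior-policy rollouts.

**Markovian imitation.** That a Markovian policy can match all state-action marginals is classical (Derman and Strauch, 1966). Lazzati and Metelli (2025) show that it may fail to match the return distribution. Lazzati et al. (2026) consider a demonstrator that moves steadily left or steadily right. They observe that its stationary Markovian clone succeeds with probability below one, and that conditioning on time repairs their example. Our ring is a close relative in which conditioning on time does not help. Action chunking (Zhao et al., 2023) and history conditioning are compared empirically by Zeng et al. (2026) and Park and Levine (2026).

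**Decoupling.** The closest general theorem is due to Makarychev and Sviridenko (2014), who sharpened an inequality of de la Peña (1990). Let $Y_h\ge0$ be arbitrarily dependent, let $X_h$ be independent with the same marginals, and let $W$ be an independent Poisson variable of mean one. They prove that $\mathbb E\,\phi(\sum X_h)\le\mathbb E\,\phi(W\sum Y_h)$ for all convex $\phi$. This answers our question for MDPs with one state. For general MDPs, we know of no earlier comparison beyond what the marginals imply.

**Techniques.** The ring is essentially the lifted walk of Diaconis et al. (2000), and Chen et al. (1999) prove a square-root law for the mixing times of lifted stationary chains. We use exponential conjugation as in Davies (1987). The Gaussian factor in Theorem 1 is of Carne–Varopoulos type (Carne, 1985), and on its own it could also be derived from the martingale decomposition of Lyons and Zheng (1988). The prefactor requires an additional maximal inequality. The proof of Theorem 2 is close in spirit to the bound of Mertens and Zamir (1977) on the variation of a bounded martingale.

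## 2 Preliminaries

**Datasets.** A dataset is a finite collection $\Omega$ of trajectories $(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ with positive weights $P$ summing to one. It may come from any mixture of history-dependent policies. Rewards are nonnegative. We treat $s_h,a_h,r_h$ as random variables on $(\Omega,P)$ and write
$$C_h=r_1+\dots+r_h,\qquad G=C_H,\qquad g_{\max}=\max_\Omega G.$$
We assume $g_{\max}>0$. The norm of $L^2(P)$ is $\|\cdot\|$. The variable $Z$ is standard Gaussian, with density $\varphi$.

As usual for finite horizons, **the step index is part of the state**. This assumption matters: a policy that pools different steps need not preserve even the mean return.

**Rollouts.** We study the unrestricted maximum-likelihood fits
$$\hat\mu(a\mid s)=P(a_h=a\mid s_h=s),\qquad \hat T(r,s'\mid s,a)=P(r_h=r,\,s_{h+1}=s'\mid s_h=s,\,a_h=a).$$
A *rollout* draws its initial state from the data and then follows $\hat\mu$ and $\hat T$. Its return is denoted by $\tilde G$.

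In a deterministic environment, a rollout is also a real episode of the behavior cloning policy $\hat\mu$. The same holds in a finite stochastic environment when $P$ is the population distribution.

**The ring dataset.** Let $H\ge3$. Positions lie in $\mathbb Z_H$, actions move by $\pm1$, and the reward is $1$ for crossing the edge $\{0,1\}$ and $0$ otherwise. For each starting position and each direction, the dataset contains the trajectory that always moves in that direction. These $2H$ trajectories have equal weights, and each has return $1$.

## 3 Understanding the Gains and Losses of Stitching by Rollouts

We first bound how much a rollout can gain over the data. We then bound how often it can lose everything.

### 3.1 Insight 1: Rollouts multiply the best return by about $\sqrt H$ at most

**Theorem 1.** *The following statements hold.*

*(i) For every dataset, $\mathbb E\tilde G^2\le4(1+\sqrt{H-1})\,\mathbb EG^2$.*

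*(ii) For every dataset and every $z\ge1$,*
$$\Pr\big(\tilde G\ge z\sqrt H\,g_{\max}\big)\le\frac{64z^3e^{-z^2/2}}{\sqrt H}\cdot\frac{\mathbb EG^2}{g_{\max}^2}.$$

*(iii) For the ring dataset and every fixed $z>0$,*
$$\lim_{H\to\infty}\sqrt H\,\Pr\big(\tilde G\ge z\sqrt H\big)=2\,\mathbb E(|Z|-z)_+ .$$

The limit in (iii) is positive, so (i) has the right order in $H$. As $z\to\infty$, the limit is asymptotic to $\sqrt{8/\pi}\,z^{-2}e^{-z^2/2}$. Thus neither the power of $H$ nor the exponent in (ii) can be improved.

**Corollary 1.** *With probability at least $1-\delta$, each of the first $N$ rollouts generated by MBRCSL has return below $g_{\max}\sqrt{2H\log(64HN/\delta)}$.*

**Remark 1.** These bounds are most informative for sparse rewards. The ring dataset contains every state-action pair exactly once, and dynamic programming on it earns at least $H/2$ from every start. A rollout earns that much with probability at most $8He^{-H/8}$. Theorem 1 shows that the same obstacle arises for *every* dataset with $g_{\max}=1$, however favorably its trajectories intersect.

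**Proof idea.** A rollout follows one dataset trajectory at a time. At each step it switches to a random trajectory through the same state. Its moment generating function is therefore a product of conditional expectations and multiplications. After conjugation by $e^{\lambda C_h}$, each conditional expectation becomes an oblique projection of norm at most $\cosh\lambda$. A nearly orthogonal projection can move a function far only by reducing its norm. This gives a maximal inequality that loses a factor $\sqrt H$ instead of $H$. The proof is in Appendix B.

### 3.2 Insight 2: Rollouts retain a $\sqrt{8/(\pi H)}$ fraction of the successes

Call a trajectory *successful* if its return is positive. Taking the reward to be an indicator covers the event of visiting any given set of states. Define
$$\rho_H=\inf\frac{\Pr(\tilde G>0)}{P(G>0)},$$
where the infimum is over all datasets of horizon $H$. Matching marginals give only $\rho_H\ge1/H$.

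**Theorem 2.** *The following statements hold.*

*(i) For every $H$, $\rho_H\ge1/(2+2\sqrt{H-1})$.*

*(ii) $\lim_{H\to\infty}\sqrt H\,\rho_H=\sqrt{8/\pi}$, and the ring dataset attains this limit.*

*(iii) For every dataset and every concave nondecreasing $U:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,U(\tilde G)\ge\rho_H\,\mathbb E\,U(G).$$
*No larger constant is valid.*

**Remark 2.** If the state records whether the goal has been visited, the success probability is a marginal and is preserved exactly. Theorem 2 gives the worst-case cost of leaving this one bit out of the state. That cost remains with unlimited data, exact dynamics, and a policy that observes the time.

**Proof idea.** For a dataset trajectory $\omega$, let $f_h(\omega)$ be the probability that a rollout following $\omega$ at step $h$ has already succeeded. Along a successful $\omega$, the sequence $f_h(\omega)$ rises from $0$ to $1$. If rollouts rarely succeed, it must usually fall back again. Almost all this movement comes from averaging, which decreases any convex potential. Only new successes replenish the potential. A time-dependent potential built from Brownian hitting probabilities makes this accounting asymptotically exact. The proof is in Appendix C.

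## 4 Context Length versus Action Chunking

There are two standard ways to make a behavior policy less forgetful. We compare their unrestricted maximum-likelihood versions in deterministic environments, for $1\le c\le H$.

- A **context-$c$** policy draws $a_h$ from its data distribution given the window $(s_{h-c+1},a_{h-c+1},r_{h-c+1},\dots,s_h)$, truncated at step $1$.
- A **chunk-$c$** policy acts at steps $1,c+1,2c+1,\dots$. It draws the next $c$ actions, or all remaining actions, from their joint data distribution given the current state. It then executes them.

Let $\rho^{\rm ctx}_{H,c}$ and $\rho^{\rm chunk}_{H,c}$ be the corresponding worst-case success ratios.

**Theorem 3.** *The following statements hold.*

*(i) $\rho^{\rm ctx}_{H,c}=\Theta\big(1/\sqrt H+c/H\big)$, with absolute constants.*

*(ii) If $c=o(\sqrt H)$, then $\rho^{\rm ctx}_{H,c}=(1+o(1))\sqrt{8/(\pi H)}$.*

*(iii) $\rho^{\rm chunk}_{H,c}=\rho_{\lceil H/c\rceil}$. If $c=o(H)$, this equals $(1+o(1))\sqrt{8c/(\pi H)}$.*

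**Remark 3.** At $c\approx\sqrt H$, chunking guarantees a ratio of order $H^{-1/4}$, while context guarantees only order $H^{-1/2}$. This is a comparison of worst cases. On the ring itself, a context of length two is perfect.

**Proof idea.** Theorem 2 applies regardless of what information the policy conditions on, and a chunked policy resamples only $\lceil H/c\rceil$ times. To defeat a context, we encode the position on the ring as the sum of the last $c$ observations, as in additive secret sharing. Away from the goal, a window then reveals the position but nothing about the direction. The proof is in Appendix D.

## 5 Conclusion

Rolling out a Markovian behavior policy can concentrate the dataset's reward on about a $1/\sqrt H$ fraction of the rollouts, but not on a much smaller fraction. This limits the improvement available to MBRCSL and guarantees a minimum success probability for behavior cloning. Our results concern exact fits. They do not cover behavior that a neural model creates by generalizing beyond the data. The exact value of $\rho_H$ for finite $H$, and its analogue for a bounded number of states, remain open.

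## A Supplementary Results for Section 2

### A.1 Rollouts as resampling chains

Let $\mathcal P_1,\dots,\mathcal P_H$ be any partitions of a finite probability space $(\Omega,P)$. Let $\Pi_h$ denote conditional expectation given $\mathcal P_h$. The *resampling chain* starts at $I_0\sim P$. It draws $I_h$ from $P$ conditioned on the cell of $\mathcal P_h$ that contains $I_{h-1}$.

**Lemma 1.**

*(a) Each $I_h$ has law $P$.*

*(b) If $X$ is a function of $I_0,\dots,I_{h-1}$ and $f(\omega)=\mathbb E[X\mid I_{h-1}=\omega]$, then $\mathbb E[X\mid I_h=\omega]=(\Pi_hf)(\omega)$.*

*(c) If $\mathcal P_h$ is generated by $s_h$, then the sequence $(s_h,a_h,r_h)(I_h)$, $1\le h\le H$, is distributed as a rollout.*

*Proof.* Suppose $I_{h-1}\sim P$. For $\omega,\omega'$ in a common cell $A$,
$$\Pr(I_{h-1}=\omega',\,I_h=\omega)=P(\omega')P(\omega)/P(A),$$
and the probability is zero otherwise. This expression is symmetric. Hence $I_h\sim P$, and given $I_h$, the index $I_{h-1}$ has law $P(\cdot\mid A)$. Together with the Markov property, this proves (a) and (b).

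For (c), note that $s_h(I_h)=s_h(I_{h-1})$. Given the past, $I_h$ has law $P$ conditioned on this state. So $(a_h,r_h,s_{h+1})(I_h)$ has the law prescribed by $\hat\mu$ and $\hat T$. ∎

We may thus take $\tilde G=\sum_hr_h(I_h)$. In particular, $\mathbb E\tilde G=\mathbb EG$.

Conversely, any partitions and any events $F_1,\dots,F_H\subseteq\Omega$ arise from a deterministic MDP. Let the state at step $h$ be the cell in $\mathcal P_h$. Let the action be $\omega$ itself, with reward $\mathbf 1_{F_h}(\omega)$, and let the next state be the cell of $\omega$ in $\mathcal P_{h+1}$. Therefore
$$\rho_H=\inf\frac qp,\qquad p=P\Big(\bigcup_hF_h\Big),\qquad q=\Pr(I_h\in F_h\text{ for some }h),\tag{1}$$
where the infimum is over all resampling chains and all events with $p>0$.

### A.2 The ring

Let $M_n$ be the maximum, over times $0,\dots,n$, of simple random walk on $\mathbb Z$ started at $0$. By the reflection principle and the central limit theorem, $M_n/\sqrt n$ converges in law to $|Z|$. It is bounded in $L^2$ by Doob's inequality. Consequently, if $k_n/\sqrt n\to z\ge0$, then
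$$n^{-1/2}\,\mathbb E(M_n-k_n)_+\to\mathbb E(|Z|-z)_+ .\tag{2}$$

**Lemma 2.** *For the ring dataset and every integer $k\ge1$,*
$$\Pr(\tilde G\ge k)=\frac2H\,\mathbb E(M_H-k+1)_+ .$$

*Proof.* At each step, each position is occupied by one trajectory of each direction. A rollout is therefore simple random walk with a uniform start.

Lift its displacement to $\mathbb Z$. The lifted walk crosses at most $H$ consecutive edges, and these are distinct modulo $H$. The rewarding edge is uniformly placed relative to the start. So $H\Pr(\tilde G\ge k)$ is the expected number of edges of $\mathbb Z$ crossed at least $k$ times.

For $j\ge0$, the $k$th crossing of $\{j,j+1\}$ occurs after the first passage to $j+1$ and $k-1$ further independent passages over distance one. Its time has the law of the first passage time to $j+k$. By symmetry, the expected number of such edges is $2\sum_{j\ge0}\Pr(M_H\ge j+k)=2\,\mathbb E(M_H-k+1)_+$. ∎

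Lemma 2 and (2), with $k=\lceil z\sqrt H\rceil$, prove Theorem 1(iii). With $k=1$, they give
$$\limsup_{H\to\infty}\sqrt H\rho_H\le2\,\mathbb E|Z|=\sqrt{8/\pi}.\tag{3}$$

## B Proofs for Section 3.1

### B.1 Two lemmas on projections

**Lemma 3.** *Let $\eta\ge0$. Let $0\le y_h\le x_h$, for $1\le h\le H$, be functions on $\Omega$ with $y_1=0$. Suppose that for $2\le h\le H$,*
$$D_h:=\|x_{h-1}\|^2-\|y_h\|^2\ge0,\qquad\|x_{h-1}-y_h\|\le\sqrt{D_h}+\eta\|x_{h-1}\|.$$
*Put $x^\star=\max_hx_h$, $\ \mathcal E=\sum_h(\|x_h\|^2-\|y_h\|^2)$ and $B=1+\sqrt{H-1}+\eta(H-1)$. Then*
$$\|x^\star\|^2\le B\mathcal E\qquad\text{and}\qquad\|x^\star\|\le2B\,\Big\|\sum_h(x_h-y_h)\Big\|.$$

*Proof.* Telescoping gives $\|x_h\|^2+\sum_{t=2}^hD_t\le\mathcal E$ for every $h$. Pointwise,
$$(x^\star)^2\le\sum_{h=1}^H(x_h^2-y_h^2)+\sum_{h=2}^H(y_h^2-x_{h-1}^2)_+ .$$
Since $y_h^2-x_{h-1}^2$ has nonpositive mean,
$$\mathbb E(y_h^2-x_{h-1}^2)_+\le\tfrac12\mathbb E|y_h^2-x_{h-1}^2|\le\tfrac12\|y_h+x_{h-1}\|\,\|y_h-x_{h-1}\|\le\sqrt{\mathcal ED_h}+\eta\mathcal E.$$
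By Cauchy–Schwarz, $\sum_h\sqrt{D_h}\le\sqrt{(H-1)\mathcal E}$. This proves the first claim.

Since $x_h^2-y_h^2\le2x^\star(x_h-y_h)$, we also have $\mathcal E\le2\|x^\star\|\,\|\sum_h(x_h-y_h)\|$. Combining this with the first claim proves the second. ∎

**Lemma 4.** *Let $\Pi$ be conditional expectation given a partition, let $C:\Omega\to[0,1]$, and let $\lambda>0$. For a function $x$, put $Tx=e^{-\lambda C}\,\Pi(e^{\lambda C}x)$ and $y=Tx/\cosh\lambda$. Then $\|y\|\le\|x\|$ and*
$$\|x-y\|\le\sqrt{\|x\|^2-\|y\|^2}+(e^\lambda-1)\|x\|.$$

*Proof.* First work on one cell, with its conditional inner product. Put $u=e^{-\lambda C}$, $v=e^{\lambda C}$ and $\xi=x-Tx$. Then $\langle u,v\rangle=1$, $Tx=\langle x,v\rangle u$, and $\xi\perp v$. Pointwise,
$$e^\lambda u^2+e^{-\lambda}v^2=2\cosh(\lambda(1-2C))\le2\cosh\lambda.$$
Averaging and applying AM–GM gives $\|u\|\|v\|\le\cosh\lambda$, which is Kantorovich's inequality. The component of $u$ orthogonal to $v$ therefore has squared norm $\|u\|^2-\|v\|^{-2}\le\|u\|^2\tanh^2\lambda$. Hence
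$$|\langle Tx,\xi\rangle|\le\tanh\lambda\,\|Tx\|\,\|\xi\|.$$

By Cauchy–Schwarz over the cells, the same inequality holds on $\Omega$. Expanding $\|Tx+\xi\|^2$ gives
$$\|x\|^2\ge\|y\|^2+\big(\|\xi\|-\sinh\lambda\,\|y\|\big)^2.$$
Thus $\|y\|\le\|x\|$ and $\|\xi\|\le\sqrt{\|x\|^2-\|y\|^2}+\sinh\lambda\,\|y\|$. Finally, $\|x-y\|\le\|\xi\|+(\cosh\lambda-1)\|y\|$. ∎

### B.2 Proof of Theorem 1

Part (iii) was proved in Appendix A.2. For the rest, rescale so that $g_{\max}=1$. Then $0\le C_h\le1$, with $C_0=0$. Fix $\lambda>0$ and put $\gamma=\cosh\lambda$. Define
$$u_h(\omega)=\mathbb E\Big[e^{\lambda\sum_{t\le h}r_t(I_t)}\,\Big|\,I_h=\omega\Big],\qquad w_h=e^{-\lambda C_h}(u_h-1)\ge0.$$
By Lemma 1, $u_0=1$ and $u_h=e^{\lambda r_h}\Pi_hu_{h-1}$. With $T_hx=e^{-\lambda C_{h-1}}\Pi_h(e^{\lambda C_{h-1}}x)$, this becomes
$$w_0=0,\qquad w_h=T_hw_{h-1}+e^{-\lambda C_{h-1}}-e^{-\lambda C_h}.$$

Set $x_h=\gamma^{1-h}w_h$ and $y_h=\gamma^{1-h}T_hw_{h-1}$. For $h\ge2$ we have $y_h=T_hx_{h-1}/\gamma$. So Lemma 4 verifies the hypotheses of Lemma 3 with $\eta=e^\lambda-1$. Moreover, $\sum_h(x_h-y_h)\le1-e^{-\lambda G}\le\lambda G$. Therefore
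$$\big\|\max_hw_h\big\|\le2B\gamma^{H-1}\lambda\|G\|,\qquad B=1+\sqrt{H-1}+(e^\lambda-1)(H-1).\tag{4}$$

Since $\mathbb Eu_{h-1}=\mathbb E[e^{-\lambda r_h}u_h]$ and $u_h=1+e^{\lambda C_h}w_h$,
$$\mathbb Eu_h-\mathbb Eu_{h-1}=\mathbb E\big[1-e^{-\lambda r_h}\big]+\mathbb E\big[w_h(e^{\lambda C_h}-e^{\lambda C_{h-1}})\big].$$
Summing over $h$ gives
$$\mathbb Ee^{\lambda\tilde G}-1\le\lambda\,\mathbb EG+\mathbb E\big[(e^{\lambda G}-1)\max_hw_h\big].$$
By convexity, $e^{\lambda G}-1\le(e^\lambda-1)G$. Using Cauchy–Schwarz, (4), and $\mathbb EG=\mathbb E\tilde G$, we obtain
$$\mathbb E\big[e^{\lambda\tilde G}-1-\lambda\tilde G\big]\le2B\lambda(e^\lambda-1)\gamma^{H-1}\,\mathbb EG^2.\tag{5}$$

**Part (i).** Divide (5) by $\lambda^2/2$ and let $\lambda\to0$.

**Part (ii).** If $z>\sqrt H$, the event is empty because $\tilde G\le H$. Otherwise take $\lambda=z/\sqrt H\le1$. Then
$$e^\lambda-1\le2\lambda,\qquad B\le2\sqrt H+2\lambda H\le4z\sqrt H,\qquad\gamma^{H-1}\le e^{z^2/2}.$$
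So the right side of (5) is at most $16z^3e^{z^2/2}\,\mathbb EG^2/\sqrt H$. The integrand on the left is nonnegative. On the event $\tilde G\ge z\sqrt H$, it is at least
$$e^{z^2}-1-z^2\ge(1-2/e)\,e^{z^2}\ge e^{z^2}/4.$$
Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** For $1\le z\le\sqrt H$, the bound in (ii) is at most $64He^{-z^2/2}$. For larger $z$, the probability is zero. Take $z^2=2\log(64HN/\delta)$ and apply a union bound. ∎

## C Proofs for Section 3.2

Fix a resampling chain and events $F_h$, with $p$ and $q$ as in (1). Define
$$f_h(\omega)=\Pr(I_t\in F_t\text{ for some }t\le h\mid I_h=\omega),\qquad f_0=0,\qquad b_h=\Pi_hf_{h-1}.$$
Lemma 1 gives $f_h=\max(b_h,\mathbf 1_{F_h})$. Since $\mathbb Eb_h=\mathbb Ef_{h-1}$, it follows that
$$0\le b_h\le f_h\le1,\qquad\mathbb Ef_h\le q,\qquad\sum_h\mathbb E(f_h-b_h)=q.\tag{6}$$

### C.1 Proof of Theorem 2(i)

By the Pythagorean theorem, Lemma 3 applies with $x_h=f_h$, $y_h=b_h$ and $\eta=0$. By (6), $\mathcal E\le2q$. Since $\max_hf_h=1$ on $\bigcup_hF_h$, we get $p\le2(1+\sqrt{H-1})\,q$. ∎

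### C.2 The potential

Let $\Lambda(z)=\Pr(|Z|\ge z)$, and let $\zeta:[0,1]\to[0,\infty]$ be its inverse. For $0<t<1$, put $\beta=\sqrt{t/(1-t)}$ and define
$$\psi(t,x)=\int_0^x\Lambda\big(\beta\,\zeta(y)\big)\,dy,\qquad m(t,x)=\Lambda\big(\sqrt{1+\beta^2}\,\zeta(x)\big).$$
Then $\psi\ge0$, $\psi(t,0)=0$ and $0\le\psi_x\le1$. The derivative $\psi_x$ is continuous on $(0,1)\times[0,1]$ and strictly increasing in $x$. Also $0\le m(t,x)\le x$ and $m(t,1)=1$.

For $x>0$, write $z=\zeta(x)$. A change of variables gives $\psi=\int_z^\infty2\Lambda(\beta v)\varphi(v)\,dv$, so
$$\partial_\beta\psi=-4\int_z^\infty v\,\varphi(\beta v)\varphi(v)\,dv=-\frac{4\varphi(z)\varphi(\beta z)}{1+\beta^2}.$$
Using $d\beta/dt=(1+\beta^2)^2/(2\beta)$ and $dx/dz=-2\varphi(z)$, we find
$$\psi_t=-\frac{2(1+\beta^2)}{\beta}\varphi(z)\varphi(\beta z),\qquad\psi_{xx}=\frac{\beta\varphi(\beta z)}{\varphi(z)},\qquad m_x=\sqrt{2\pi(1+\beta^2)}\,\varphi(\beta z).$$
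Hence, for $x>0$, we have $\psi_t<0<\psi_{xx}$ and
$$m_x^2=\pi\,|\psi_t|\,\psi_{xx}.\tag{7}$$

Fix $\varepsilon\in(0,1/4)$. Let $J=[\varepsilon,1-\varepsilon]$ and $d=(m-\varepsilon)_+$. The function $d$ vanishes for $x\le\varepsilon$, and $m$ is continuously differentiable on $J\times[\varepsilon,1]$. So there is $L=L(\varepsilon)$ such that, on $J\times[0,1]$,
$$|d(t,x)-d(t,x')|\le L|x-x'|,\qquad|d(t,x)-d(t',x)|\le Lx\,|t-t'|.\tag{8}$$

**Lemma 5.** *There is $\Delta_0=\Delta_0(\varepsilon)>0$ with the following property. If $0<\Delta\le\Delta_0$, $\ t,t+\Delta\in J$ and $a,b\in[0,1]$, then*
$$(1-\varepsilon)\sqrt{2\Delta/\pi}\;|d(t,a)-d(t,b)|\le\psi(t,a)-\psi(t+\Delta,b)-\psi_x(t,b)(a-b).$$

*Proof.* The right side equals $R_1+R_2$, where
$$R_1=\psi(t,a)-\psi(t,b)-\psi_x(t,b)(a-b)\ge0,\qquad R_2=\psi(t,b)-\psi(t+\Delta,b)\ge0.$$
On the compact set $J\times[\varepsilon/2,1]$, the functions $\psi_{xx}$ and $|\psi_t|$ are positive and continuous. Choose $\delta\in(0,\varepsilon/2)$ so that, for each of them, the ratio of its values at any two points of this set within sup-distance $\delta$ is at least $1-\varepsilon$. We require $\Delta_0\le\delta$ and consider three cases.

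*Case 1: $\max(a,b)\le\varepsilon$.* The left side is zero.

*Case 2: $|a-b|\ge\delta$.* The triples $(t,a,b)$ in this case form a compact set. On it, $R_1$ is continuous, and it is positive by strict convexity. So $R_1\ge c_\varepsilon$ for some $c_\varepsilon>0$. The left side is at most $\sqrt\Delta$, and it suffices to require $\Delta_0\le c_\varepsilon^2$.

*Case 3: $\max(a,b)>\varepsilon$ and $|a-b|<\delta$.* Now $a,b\ge\varepsilon/2$. By the mean value theorem, $|d(t,a)-d(t,b)|\le m_x(t,\xi)|a-b|$ for some $\xi$ between $a$ and $b$. Taylor's theorem and the choice of $\delta$ give
$$R_1+R_2\ge(1-\varepsilon)\Big[\tfrac12\psi_{xx}(t,\xi)(a-b)^2+\Delta\,|\psi_t(t,\xi)|\Big].$$
By AM–GM and (7), the bracket is at least $\sqrt{2\Delta/\pi}\;m_x(t,\xi)\,|a-b|$. ∎

### C.3 Proof of Theorem 2(ii)

By (3), only the lower bound remains. Put
$$\Delta=\frac{1-2\varepsilon}H,\qquad t_h=\varepsilon+h\Delta,\qquad\kappa=(1-\varepsilon)\sqrt{2\Delta/\pi}.$$
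Take $H$ large enough that $\Delta\le\Delta_0$. We bound the following quantity from both sides:
$$V=\sum_{h=1}^H\mathbb E\,\big|d(t_{h-1},f_{h-1})-d(t_{h-1},b_h)\big|.$$

**Upper bound.** Apply Lemma 5 pointwise with $t=t_{h-1}$, $a=f_{h-1}$ and $b=b_h$. The linear term has mean zero, because $\psi_x(t_{h-1},b_h)$ is $\mathcal P_h$-measurable and $b_h=\Pi_hf_{h-1}$. Since $\psi_x\le1$, we also have $\psi(t_h,b_h)\ge\psi(t_h,f_h)-(f_h-b_h)$. Hence
$$\kappa V\le\sum_{h=1}^H\Big[\mathbb E\psi(t_{h-1},f_{h-1})-\mathbb E\psi(t_h,f_h)+\mathbb E(f_h-b_h)\Big]\le q.$$
The last step uses telescoping, $\psi(t_0,0)=0$, $\psi\ge0$ and (6).

**Lower bound.** Let $X_h=d(t_h,f_h)$, so that $X_0=0$ and $0\le X_H\le f_H$. On $\bigcup_hF_h$, some $X_h$ equals $1-\varepsilon$. There, the total variation of the sequence is at least $2(1-\varepsilon)-X_H$. It follows that
$$\sum_h\mathbb E|X_h-X_{h-1}|\ge2(1-\varepsilon)p-q.$$
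On the other hand, (8) gives
$$|X_h-X_{h-1}|\le|d(t_{h-1},f_{h-1})-d(t_{h-1},b_h)|+L(f_h-b_h)+L\Delta f_h.$$
By (6) and $H\Delta\le1$, the expectations of the right side sum to at most $V+2Lq$.

**Conclusion.** Combining the two bounds gives
$$2(1-\varepsilon)\,p\le(1/\kappa+2L+1)\,q.$$
The constants $L$ and $\Delta_0$ depend only on $\varepsilon$. By (1),
$$\liminf_{H\to\infty}\sqrt H\rho_H\ge(1-\varepsilon)^2\sqrt{8(1-2\varepsilon)/\pi}.$$
Let $\varepsilon\to0$. ∎

### C.4 Proof of Theorem 2(iii)

The variables $G$ and $\tilde G$ take finitely many values. On those values, $U$ agrees with a nonnegative combination of the constant $1$ and functions $\min(x,k)$ with $k>0$. Since $\rho_H\le1$, it suffices to treat $U(x)=\min(x,k)$.

Split each $\omega$ into copies $(\omega,j)$ with labels $j\in\{0,\dots,H\}$. Give label $j\ge1$ the conditional weight
$$\frac{\min(C_j,k)-\min(C_{j-1},k)}k\le\frac{r_j}k.$$
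Give label $0$ the remaining weight, and discard copies of weight zero. Let the partitions ignore the labels, and let $F_h=\{j=h\}$. Then $p=\mathbb E\min(G,k)/k$.

The $\Omega$-components of the new chain form the original chain. Given these components, each label has the conditional law above. A union bound gives $q\le\mathbb E\min(1,\tilde G/k)$. The inequality now follows from (1).

The choice $U(x)=\mathbf 1\{x>0\}$, which is concave on $[0,\infty)$, shows that the constant cannot be increased. ∎

## D Proof of Theorem 3

**Lower bounds for context.** Let $\mathcal P_h$ be generated by the window at step $h$, and take step $h$ of the episode from $I_h$. By induction, the episode's window at step $h$ equals the windows of both $I_{h-1}$ and $I_h$. So the resampling chain generates an episode of the context-$c$ policy, and (1) gives $\rho^{\rm ctx}_{H,c}\ge\rho_H$.

The episode also agrees with $I_h\sim P$ on the rewards at steps $h-c+1,\dots,h$. Any $c$ consecutive rewards therefore have their data distribution. Divide the horizon into $\lceil H/c\rceil$ blocks of length at most $c$. Some block contains a positive reward with probability at least $P(G>0)/\lceil H/c\rceil$. Thus
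$$\rho^{\rm ctx}_{H,c}\ge\max\big(\rho_H,\;1/\lceil H/c\rceil\big).\tag{9}$$

**Construction of the MDP and dataset.** Since $\rho^{\rm ctx}_{H,c}\le1$, we may assume $H\ge4$ and $c\le H/2$ for the upper bound. Put $n=H-c+1\ge3$. The state at step $h$ is $(h,o_h)$ with $o_h\in\mathbb Z_n$. An action specifies the next observation and a reward bit.

To generate a dataset trajectory, draw $o_1,\dots,o_c\in\mathbb Z_n$ and $\sigma\in\{\pm1\}$ independently and uniformly. For $h\ge c$, set
$$o_{h+1}=o_{h+1-c}+\sigma,\qquad\ell_h=o_{h-c+1}+\dots+o_h.$$
Then $\ell_{h+1}=\ell_h+\sigma$. Let $r_h=1$ if $h\ge c$ and $\{\ell_h,\ell_{h+1}\}=\{0,1\}$, and let $r_h=0$ otherwise. The location $\ell_h$ makes exactly one circuit of $\mathbb Z_n$, so every trajectory has return $1$.

**Analysis of the context-$c$ policy.** Fix $h\ge c$. For each value of $\sigma$, the vector $(o_{h-c+1},\dots,o_h)$ is a bijective function of $(o_1,\dots,o_c)$. It is therefore uniform and independent of $\sigma$.

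Let $A$ be the arc of locations at distance less than $c$ from $\{0,1\}$. It has at most $2c$ points. If $\ell_h\notin A$, then $r_h$ and all rewards in the window vanish under both values of $\sigma$. The actions in the window are determined by its observations and rewards. So, given such a window, $\sigma$ is uniform.

Under the context-$c$ policy, $\ell_c$ is thus uniform. Until it enters $A$, the location moves as simple random walk and earns nothing.

Suppose an $n$-step walk crosses $R$ distinct edges. It visits an arc of at most $R+1$ points. With a uniform start, this arc meets $A$ with probability at most $(R+2c)/n$. Since $\mathbb ER=2\,\mathbb EM_n$,
$$\rho^{\rm ctx}_{H,c}\le\frac{2\,\mathbb EM_n+2c}n.\tag{10}$$
By (2), $2\,\mathbb EM_n=(1+o(1))\sqrt{8n/\pi}$. Parts (i) and (ii) follow from (9), (10) and Theorem 2.

**Chunking.** In a deterministic environment, executing a chunk taken from a dataset trajectory reproduces that trajectory's segment. The chunk-$c$ policy is therefore a resampling chain of length $\lceil H/c\rceil$. Its partitions are generated by the states at which chunks begin, and $F_j$ is the event that chunk $j$ contains a positive reward. By (1), $\rho^{\rm chunk}_{H,c}\ge\rho_{\lceil H/c\rceil}$.

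Conversely, realize any resampling chain of length $\lceil H/c\rceil$ in a deterministic MDP, as in Appendix A.1. Place each of its steps at the start of a chunk. Fill the rest of each chunk with idle steps that have zero reward and only advance the step index. Both success probabilities are unchanged, which gives the reverse inequality. The asymptotic formula in (iii) follows from Theorem 2(ii). ∎
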